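# Almost Sure Gaussian Approximation for Uniform Donsker Classes of Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathscr P$ be a collection of probability measures, and let $\mathscr F$ be a class of functions with a $\mathscr P$-uniformly square integrable envelope. Sheehy and Wellner characterized the $\mathscr P$-uniform Donsker property of $\mathscr F$ by a Gaussian approximation of the partial sums with error $o(\sqrt n)$ in probability. We show that for such a Donsker class the error can be made $o(\sqrt n)$ *almost surely*, uniformly in $P$, if the covariance of the $j$th Gaussian summand is truncated at level $\sqrt j$. Uniform square integrability of the centered envelope is also necessary for this. The summands can be identically distributed if the tail variances of the individual functions are uniformly $o(1/\log\log t)$, and in particular if $\mathscr F$ is bounded. Neither this tail condition nor the order $o(\sqrt n)$ can be improved in general. No entropy condition and no measurability of suprema is assumed. We also remove the envelope hypothesis from the equivalences in probability. The equicontinuity criteria must then be supplemented by a Lindeberg condition on the individual functions, which we show to be necessary.

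*Key words and phrases.* Empirical process, uniform Donsker class, almost sure invariance principle, Gaussian coupling, uniform integrability.

## 0. Introduction

The central limit theorem for empirical processes can be expressed as a coupling. For a Donsker class, Dudley and Philipp (1983) approximated $S_n=n(\mathbb P_n-P)$ by sums of independent Brownian bridges, with error $o(\sqrt n)$ in probability. Sheehy and Wellner [(1992), Theorem 2.1] proved that this and several other forms of the central limit theorem remain equivalent when each is required uniformly over a collection $\mathscr P$. They assumed a $\mathscr P$-uniformly square integrable envelope, as do van der Vaart and Wellner [(1996), Theorem 2.8.2].

Less is known about almost sure approximation. For a general Donsker class, under a moment condition on the envelope, Dudley and Philipp obtained the error $o(\sqrt{n\log\log n})$ of Strassen (1964). This is too large to imply the central limit theorem. Smaller errors have been proved under quantitative assumptions: entropy bounds in Dudley and Philipp (1983) and Berthet and Mason (2006), and higher moments with eigenvalue bounds in the Hilbert space results of Götze and Zaitsev (2011). Cattaneo, Masini and Underwood (2026) give recent coupling rates for VC-type classes.

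On the real line, Major (1976) showed that Strassen's error is optimal under two moments. Major (1979) then showed that it drops to $o(\sqrt n)$ if the Gaussian variances are suitably truncated; see Einmahl (2009) for related results in $\mathbb R^d$. Waudby-Smith, Larsson and Ramdas (2025) obtained almost sure approximations that are uniform in $P$, for real variables with more than two moments.

We strengthen the theorem of Sheehy and Wellner in two ways. The main result is that, under their hypotheses, an almost sure approximation of Major's type with error $o(\sqrt n)$ can be added to the list of equivalences. To our knowledge this is new even for one fixed $P$ and a general bounded Donsker class. The second result identifies the role of the envelope. Uniform square integrability of the centered envelope is necessary for the almost sure approximation and for approximation in $L_2$. For the original equivalences it can be replaced by a necessary condition on one function at a time.

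As in Berthet and Mason (2006), we apply Zaitsev's coupling on a net and concentration inequalities off the net. In place of an entropy hypothesis we use Sudakov's minoration, a device going back to Giné and Zinn (1984). We also truncate at two levels, an idea of Feller; see Dierickx and Einmahl (2018). The point specific to our proof is that the size of the net and the lower truncation level are small powers of a truncated Lyapunov ratio $\lambda_n$. The coupling then fails with probability $O(\lambda_n)$, with no factor depending on the net. Under two moments $\lambda_n$ is summable along $n=2^k$, in general with no room to spare.

Section 1 fixes notation and recalls the known equivalences. Section 2 states the new ones and proves the shorter implications. Section 3 shows that the results are sharp, and Section 4 gives applications. The coupling is constructed in Sections 5 and 6.

## 1. $\mathscr P$-uniform Donsker classes $\mathscr F$

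Let $\mathscr P$ be a collection of probability measures on $(A,\mathbb A)$. Let $\mathscr F$ be a class of measurable functions, each square integrable under every $P\in\mathscr P$. Given $P$, put
$$\bar f=f-Pf,\qquad \rho_P^2(f,g)=P(\bar f-\bar g)^2,\qquad Z(x)=(\bar f(x))_{f\in\mathscr F}.$$
As usual, we assume that $Z(x)\in l^\infty(\mathscr F)$ for all $x$ and $P$. For $z\in l^\infty(\mathscr F)$ write
$$\|z\|=\sup_f|z(f)|,\qquad \|z\|_\delta=\sup\{|z(f)-z(g)|:\rho_P(f,g)\le\delta\}.$$
The *centered envelope* $F_P$ is a measurable cover of $x\mapsto\|Z(x)\|$ under $P$. Let $N(\delta)$ be the supremum over $P\in\mathscr P$ of the least size of a $\delta$-net in $(\mathscr F,\rho_P)$, and let $\sigma^2=\sup_P\sup_fP\bar f^2$.

The underlying space is $\Omega=A^\infty\times[0,1]$ with $\Pr=P^\infty\times\text{Lebesgue}$. Let $X_j$ be the coordinates of $A^\infty$, and put $Z_j=Z(X_j)$ and $S_n=\sum_{j\le n}Z_j$.

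*A supremum appearing under $\Pr$ or $E$ always stands for its measurable cover.* Covers are subadditive, commute with countable suprema, and are unchanged when factors are added to a product space. The symmetrization, Lévy and Hoffmann-Jørgensen inequalities hold in this setting. For these facts see van der Vaart and Wellner [(1996), Section 1.2, Lemma 2.3.6 and Appendix A.1]. The letters $C$ and $c$ denote positive absolute constants, and $LLt=\log\log(t\vee e^e)$.

**DEFINITION 1.1.** Nonnegative variables $\xi_n$, depending on $P$, tend to zero *uniformly in probability* if $\sup_P\Pr(\xi_n>\eta)\to0$ for each $\eta>0$. Following Chung (1951), they tend to zero *uniformly almost surely* if $\sup_{m\ge n}\xi_m\to0$ uniformly in probability.

Let $G_P$ be the centered Gaussian process with covariance $P(\bar f\bar g)$. Let $C_P$ be the space of bounded, $\rho_P$-uniformly continuous functions on $\mathscr F$.

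**DEFINITION 1.2.** We write $\mathscr F\in\mathrm{PG}_u(\mathscr P)$ if every $G_P$ has a version in $C_P$, and
$$\Gamma=\sup_PE\|G_P\|<\infty,\qquad \gamma(\delta)=\sup_PE\|G_P\|_\delta\to0\quad\text{as }\delta\downarrow0 .$$

In this case $\sigma\le C\Gamma$ and $E\|G_P\|^4\le C\Gamma^4$. Sudakov's minoration gives $N(\delta)<\infty$, so $C_P$ is a separable Banach space. More precisely, by Sheehy and Wellner [(1992), Lemma 5.1],
$$\mathscr F\in\mathrm{PG}_u(\mathscr P)\quad\Longrightarrow\quad\delta^2\log N(\delta)\to0\quad\text{as }\delta\downarrow0.\tag{1.1}$$

Copies of $G_P$ will be $C_P$-valued and defined on $\Omega$. For independent copies $Y_j$, put
$$T_n=\sum_{j\le n}Y_j,\qquad M_n=n^{-1/2}\max_{m\le n}\|S_m-T_m\| .$$
Let $\mathbb Z_P$ be the Kiefer process on $[0,1]\times\mathscr F$, with covariance $(s\wedge t)P(\bar f\bar g)$. Let $d_{BL}$ be the bounded Lipschitz distance, computed with outer expectations. Consider the following statements.

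**(A)** $\mathscr F\in\mathrm{PG}_u(\mathscr P)$ and $\sup_Pd_{BL}(S_n/\sqrt n,G_P)\to0$. This is the *$\mathscr P$-uniform Donsker property*.

**(B)** $\mathscr F\in\mathrm{PG}_u(\mathscr P)$ and, for each $\eta>0$,
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_P\Pr(\|S_n\|_\delta>\eta\sqrt n)=0.\tag{1.2}$$

**(B′)** (1.2) holds and $N(\delta)<\infty$ for each $\delta>0$.

**(C)** $\mathscr F\in\mathrm{PG}_u(\mathscr P)$, and there are copies $G^{(n)}$ of $G_P$ with $\|S_n/\sqrt n-G^{(n)}\|\to0$ uniformly in probability.

**(D)** $\mathscr F\in\mathrm{PG}_u(\mathscr P)$, and there are independent copies $Y_j$ of $G_P$ with $M_n\to0$ uniformly in probability.

**(E)** (D) holds with $\sup_PEM_n^r\to0$ for all $0<r<2$.

**(F)** The processes $\mathbb Z_P$ satisfy the analogue of Definition 1.2 for the pseudometric $|s-t|\vee\rho_P(f,g)$, and $\sup_Pd_{BL}(S_{[n\,\cdot\,]}/\sqrt n,\mathbb Z_P)\to0$.

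**THEOREM 1.1** [Sheehy and Wellner (1992)]. *If $\mathscr F$ has a measurable envelope that is $\mathscr P$-uniformly square integrable, these seven statements are equivalent.*

## 2. Weak and almost sure equivalences

We use two integrability conditions:
$$w(t)=\sup_P\sup_fP\big(\bar f^21_{[|\bar f|>t]}\big)\to0\quad\text{as }t\to\infty,\tag{L}$$
$$\sup_PP\big(F_P^21_{[F_P>t]}\big)\to0\quad\text{as }t\to\infty.\tag{U}$$
The hypothesis of Theorem 1.1 implies (U). In turn (U) implies (L), and (L) implies $\sigma<\infty$.

**THEOREM 2.1.** *With no integrability assumption on the envelope, the following are equivalent:* (A); (B) *and* (L); (B′) *and* (L); (C); (D); (E); (F).

The next theorem is our main result.

**THEOREM 2.2.** *Each of the following statements is equivalent to the conjunction of* (A) *and* (U).

**(G)** *$\mathscr F\in\mathrm{PG}_u(\mathscr P)$, and for each $P$ there are independent centered Gaussian elements $Y_j'$ of $C_P$, defined on $\Omega$, with*
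$$EY_j'(f)Y_j'(g)=P\big(\bar f\bar g\,1_{[F_P\le\sqrt j]}\big),\tag{2.1}$$
*whose partial sums $T_m'$ satisfy, for every $\eta>0$,*
$$\lim_{n\to\infty}\sup_{P\in\mathscr P}\Pr\Big(\sup_{m\ge n}\frac{\|S_m-T_m'\|}{\sqrt m}>\eta\Big)=0.\tag{2.2}$$

**(H)** (D) *holds with* $\sup_PEM_n^2\to0$.

*In particular, under the hypothesis of Theorem 1.1, all of* (A)–(H) *are equivalent.*

The truncation in (2.1) can be removed under a slight strengthening of (L).

**THEOREM 2.3.** *Suppose that* (A) *and* (U) *hold. Then there are independent copies $Y_j$ of $G_P$ such that:*

(i) *$\|S_n-T_n\|/\sqrt{nLLn}\to0$ uniformly almost surely;*

(ii) *if $w(t)\,LLt\to0$, then $\|S_n-T_n\|/\sqrt n\to0$ uniformly almost surely.*

A single construction will give (D), (E), (G), (H) and Theorem 2.3.

**PROOF OF THEOREM 2.1.** We prove
$$\mathrm{(A)}\Rightarrow\mathrm{(B)+(L)}\Rightarrow\mathrm{(B')+(L)}\Rightarrow\mathrm{(E)}\Rightarrow\mathrm{(D)}\Rightarrow\mathrm{(C)}\Rightarrow\mathrm{(A)},\qquad \mathrm{(D)}\Rightarrow\mathrm{(F)}\Rightarrow\mathrm{(A)}.$$
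The implication from (B′) and (L) to (E) is deferred to Section 5. Sudakov's minoration shows that (B) implies (B′). The implications (E) $\Rightarrow$ (D) $\Rightarrow$ (C) $\Rightarrow$ (A) and (F) $\Rightarrow$ (A) are immediate.

*(A) implies (B).* The map $z\mapsto1\wedge\|z\|_\delta$ is 2-Lipschitz. Hence
$$E\big(1\wedge\|S_n/\sqrt n\|_\delta\big)\le2d_{BL}(S_n/\sqrt n,G_P)+\gamma(\delta),$$
which gives (1.2).

*(A) implies (L).* Suppose (L) fails. Since $w$ is nonincreasing, there are $\alpha>0$, $P_n\in\mathscr P$ and $f_n\in\mathscr F$ with $P_n(\bar f_n^21_{[|\bar f_n|>n]})\ge\alpha$ for all $n$. Pass to a subsequence along which $P_n\bar f_n^2\to s^2$. By (A), $S_n(f_n)/\sqrt n$ converges in law to $N(0,s^2)$. So does
$$\xi_n=n^{-1/2}\sum_{j\le n}\bar f_n(X_j)1_{[|\bar f_n(X_j)|\le n]},$$
because the two variables differ with probability at most $\sigma^2/n$. But $E\xi_n^2\le P_n\bar f_n^2-\alpha+\sigma^4/n$. Fatou's lemma gives $s^2\le s^2-\alpha$, a contradiction.

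*(D) implies (F).* Realize $s\mapsto\mathbb Z_P(s)$ as the $C_P$-valued Brownian motion generated by $G_P$. Lévy's inequality gives
$$E\sup_s\|\mathbb Z_P(s)\|\le2\Gamma,\qquad E\sup_s\|\mathbb Z_P(s)\|_\delta\le2\gamma(\delta).$$
Applied on $l$ intervals of length $1/l$, it also gives
$$E\sup_{|s-t|\le1/l}\|\mathbb Z_P(s)-\mathbb Z_P(t)\|^4\le C\Gamma^4/l .$$
This proves the first half of (F). The process $T_{[n\cdot]}/\sqrt n$ has the law of $\mathbb Z_P([n\cdot]/n)$. The distance in (F) is therefore at most $E(2\wedge M_n)+C\Gamma n^{-1/4}$. □

**PROOF OF NECESSITY IN THEOREM 2.2.** Assume (G). We use only that the covariance of each $Y_j'$ is dominated by that of $G_P$. By Anderson's inequality,
$$E\|Y_j'\|^4\le C\Gamma^4,\qquad E\|T_n'\|_\delta\le\gamma(\delta)\sqrt n.\tag{a}$$
The first bound shows that $\|Y_j'\|/\sqrt j\to0$ uniformly almost surely. Now
$$Z_j=(S_j-T_j')-(S_{j-1}-T_{j-1}')+Y_j',\tag{b}$$
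and the cover of $\|Z_j\|$ is $F_P(X_j)$. Hence $F_P(X_j)/\sqrt j\to0$ uniformly almost surely. By independence,
$$\Pr\big(F_P^2(X_j)>j\text{ for some }j\ge n\big)\ge1-\exp\Big(-\sum_{j\ge n}P(F_P^2>j)\Big).$$
The last sum is at least $P(F_P^2-n)^+\ge\frac12P(F_P^21_{[F_P^2>2n]})$. This proves (U), and hence (L). Since $\|S_n\|_\delta\le2\|S_n-T_n'\|+\|T_n'\|_\delta$, the second bound in (a) gives (B). Theorem 2.1 now gives (A).

Assume (H). Then (A) holds. We have $E\max_{j\le n}\|Y_j\|^2\le C\Gamma^2\sqrt n$, so the analogue of (b) gives
$$\sup_PE\max_{j\le n}F_P^2(X_j)=o(n).$$
Given $\eta>0$, fix $n$ for which the left side is at most $\eta n$. For $u\ge2\eta n$ the maximum exceeds $u$ with probability at most $1/2$. The inequality
$$1-(1-p)^n\ge np/(1+np)\tag{2.3}$$
then gives $nP(F_P^2>u)\le2\Pr(\max_{j\le n}F_P^2(X_j)>u)$. Integration over $u\ge2\eta n$ yields $P(F_P^2-2\eta n)^+\le2\eta$ for all $P$. This proves (U). □

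Sufficiency in Theorem 2.2 and the whole of Theorem 2.3 are proved in Section 5.

## 3. Sharpness of the conditions and of the error

Condition (L) cannot be omitted from Theorem 2.1. If $\mathscr F$ consists of the identity on $\mathbb R$ and $\mathscr P$ is the set of laws with variance at most one, then (B) holds and (L) fails.

Nor does (A) imply (U). Take the uniform law on $(0,1)$ and the functions $1_{(0,t]}/\sqrt{t\log(1/t)}$, $0<t<1/e$. They form a Donsker class by the Chibisov–O'Reilly theorem [see Shorack and Wellner (1986)], but $PF_P^2=\infty$. Theorem 2.1 covers this class, whereas Theorem 1.1 does not.

We do not claim that the condition in Theorem 2.3(ii) is necessary for every class. However, under each uniformly square integrable envelope there is a class for which it is necessary.

**PROPOSITION 3.1.** *Let $F:A\to[0,\infty)$ be measurable, with $u(t)=\sup_PP(F^21_{[F>t]})\to0$. Then $\mathscr F=\{F1_{[F>t]}:t\ge0\}$ satisfies* (A) *and* (U), *and the following are equivalent:*

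(i) $u(t)LLt\to0$;

(ii) $w(t)LLt\to0$;

(iii) *there are independent copies of $G_P$ with $\|S_n-T_n\|/\sqrt n\to0$ uniformly almost surely.*

**PROOF.** The sets $[F>t]$ form a measurable VC class, so (A) follows from Sheehy and Wellner [(1992), Theorem 2.3 and the remarks after it]. Since $|\bar f|\le F\vee PF$, condition (U) holds and $w(t)\le u(t)$ for $t>\sup_PPF$. Thus (i) implies (ii), and (ii) implies (iii) by Theorem 2.3.

Suppose (i) fails. By monotonicity of $u$, there are $\alpha>0$ and infinitely many $k$ for which $f=F1_{[F>2^{k/2}]}$ satisfies $Pf^2>2\alpha/\log k$ for some $P\in\mathscr P$. Put $u_k=u(2^{k/2})$. Then $P(f\ne0)\le u_k2^{-k}$ and $Pf\le u_k2^{-k/2}$. In particular, $P\bar f^2\ge\alpha/\log k$ for large $k$.

With probability at least $1-u_k$, we have $f(X_j)=0$ for all $j\le2^k$. In that case $|S_m(f)|\le u_k\sqrt m$ for all $m\le2^k$.

On the other hand, the variables $2^{-i/2}(T_{2^{i+1}}-T_{2^i})(f)$, $k/2\le i<k$, are independent $N(0,P\bar f^2)$. With probability tending to one, one of them exceeds $\sqrt\alpha$. Then $|T_m(f)|\ge\sqrt{\alpha m}/3$ for some $m\in[2^{k/2},2^k]$. So (iii) fails for every coupling. □

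**PROPOSITION 3.2.** *Let $b_n>0$ and $b_n\to0$. There are a bounded countable class that is Donsker uniformly over all probability measures, and a law $P$ with $F_P\le1$, such that every coupling satisfies*
$$\Pr(\|S_n-T_n\|\ge b_n\sqrt n)\to1.$$

Since $F_P\le1$, the truncation in (2.1) has no effect here. So the order $o(\sqrt n)$ cannot be improved in either Theorem 2.2 or Theorem 2.3(ii).

**PROOF.** Put $J_n=\lceil e^{4n}\rceil$. Choose $1\ge\beta_j\downarrow0$ with $\beta_{J_n}\ge2b_n$ for large $n$. On $A=\{-1,1\}^{\mathbb N}$ let $f_j(x)=c_jx_j$ for $j\ge3$, where $c_j=\beta_j/\sqrt{\log j}$. Since $c_j=o((\log j)^{-1/2})$, this class is uniform Donsker [Giné and Zinn (1991)].

Under the uniform product measure, $|S_n(f_j)|\le nc_j$ and $T_n(f_j)=c_j\sqrt n\,g_j$, with $g_j$ independent standard normal variables. With probability tending to one, some $j\le J_n$ has $|g_j|\ge\sqrt{\log J_n}\ge2\sqrt n$. For this $j$,
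$$|S_n(f_j)-T_n(f_j)|\ge\tfrac12c_{J_n}\sqrt{n\log J_n}\ge b_n\sqrt n.\qquad\square$$

## 4. Applications to fixed $P$, to all $P$ and to boundary crossing

**COROLLARY 4.1.** *Let $\mathscr F$ be $P$-Donsker. An approximation $\|S_n-T_n'\|=o(\sqrt n)$ a.s., with independent Gaussian summands satisfying* (2.1), *exists if and only if $PF_P^2<\infty$. If $P(F_P^2LLF_P)<\infty$, then $\|S_n-T_n\|=o(\sqrt n)$ a.s. for suitable independent copies of $G_P$.*

**PROOF.** Apply Theorems 2.2 and 2.3 with $\mathscr P=\{P\}$, noting that $w(t)LLt\le P(F_P^2LLF_P\,1_{[F_P>t]})$. □

With $\mathscr F$ the dual unit ball, this covers every centered random variable that satisfies the central limit theorem in a separable Banach space.

**COROLLARY 4.2.** *Let $\mathscr P$ be the set of all probability measures on $(A,\mathbb A)$. Then* (A) *holds if and only if $\mathscr F\in\mathrm{PG}_u(\mathscr P)$ and, for suitable independent copies of $G_P$, $\|S_n-T_n\|/\sqrt n\to0$ uniformly almost surely.*

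**PROOF.** Under (A), $\sup_f(\sup f-\inf f)<\infty$ [Dudley (1987)]. Thus $F_P$ is bounded uniformly in $P$, and Theorem 2.3(ii) applies. Conversely, the approximation implies (C). □

The next consequence concerns the entire future of the empirical process. Statement (F) controls only sample sizes of order $n$.

**COROLLARY 4.3.** *Suppose that* (A) *and* (U) *hold and $w(t)LLt\to0$. There are $\eta_n\to0$ such that, for all $P\in\mathscr P$ and all real sequences $(b_m)$,*
$$p_n(\eta_n)-\eta_n\le\Pr\big(\|S_m\|>b_m\sqrt m\text{ for some }m\ge n\big)\le p_n(-\eta_n)+\eta_n,$$
*where $p_n(x)=\Pr(\|T_m\|>(b_m+x)\sqrt m\text{ for some }m\ge n)$.*

**PROOF.** By Theorem 2.3(ii) we can choose $\eta_n\to0$ with $\Pr(\sup_{m\ge n}\|S_m-T_m\|/\sqrt m>\eta_n)\le\eta_n$ for all $P$. Now use the triangle inequality. □

## 5. Proofs for Section 2: Main steps

From now on we assume (B′) and (L). We write $F=F_P$, and all limits and $o(\cdot)$ terms are uniform in $P$. We first state three tools: Proposition 5.1, Lemma 5.1 and Theorem 5.1. They are proved in Section 6.

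Let $\varepsilon_j$ be Rademacher variables on a separate factor of the probability space, and let $S_n^\circ=\sum_{j\le n}\varepsilon_jZ_j$. Put
$$h(t)=\sup_P\sup_{u\ge t}u^2P(F>u),\qquad a(\delta,n)=\sup_P\sup_{m\ge n}m^{-1/2}E\|S_m^\circ\|_\delta .$$

**PROPOSITION 5.1.** (i) *$h(0)<\infty$, and $h(t)\to0$ as $t\to\infty$.*

(ii) *$a(\delta,n)\to0$ as $\delta\downarrow0$ and $n\to\infty$ jointly, and $\sup_{n,P}n^{-1/2}E\|S_n^\circ\|<\infty$.*

(iii) *$\mathscr F\in\mathrm{PG}_u(\mathscr P)$.*

Integration of the tail gives
$$P(F^r1_{[F>t]})\le\frac{2}{2-r}\,h(t)\,t^{r-2},\qquad1\le r<2.\tag{5.1}$$
Also, for any $B\in\mathbb A$,
$$E\Big\|\sum_{j\le n}\varepsilon_jZ_j1_B(X_j)\Big\|\le E\|S_n^\circ\|,\tag{5.2}$$
and likewise for $\|\cdot\|_\delta$. Indeed, the sum on the left is the average of $S_n^\circ$ and the sum obtained by reversing $\varepsilon_j$ whenever $X_j\notin B$. This reversal is a measure preserving involution, so it preserves outer expectations.

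The next lemma is a moment form of the inequality of Talagrand (1994). We prove it because we need it without measurability of suprema.

**LEMMA 5.1.** *Let $\mathscr G$ be any class of measurable functions with $Pg=0$, $Pg^2\le v$ and $|g|\le b$. Put $R=E\sup_g|\sum_{j\le n}\varepsilon_jg(X_j)|$. Then, for $q\ge2$,*
$$\Big\|\max_{m\le n}\sup_g\Big|\sum_{j\le m}g(X_j)\Big|\Big\|_{L_q}\le C\big(R+\sqrt{nvq}+bq\big).$$

The Gaussian counterpart follows from Lévy's inequality and Gaussian concentration. Let $\xi_j$ be independent centered Gaussian elements of $C_P$, and let $|z|$ denote $\|z\|$, $\|z\|_\delta$ or $|z(f)|$. Let $s^2$ be the supremum of the variances of the linear functionals defining $|\cdot|$, evaluated at $\sum_{j\le n}\xi_j$. Then
$$\Big\|\max_{m\le n}\Big|\sum_{j\le m}\xi_j\Big|\Big\|_{L_q}\le C\Big(E\Big|\sum_{j\le n}\xi_j\Big|+s\sqrt q\Big).\tag{5.3}$$

Let $W,W_1,W_2,\dots$ be independent isonormal processes on $L^2(P)$, and put $W^B(f)=W(\bar f1_B)$. Processes attached to disjoint sets $B$ are independent, and $W^A$ is a copy of $G_P$. By Jensen's inequality, first applied on a countable dense subset of $\mathscr F$, each $W^B$ has a version in $C_P$ with $E\|W^B\|_\delta\le\gamma(\delta)$.

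Suppose that $\sup_fP(\bar f^21_B)\le v$. Passing to a net gives
$$E\|W^B\|\le\psi(v):=\inf_{\delta>0}\{\gamma(\delta)+N(\delta)\sqrt v\},$$
and $\psi(v)\to0$ as $v\downarrow0$. For measurable $B_j\subset B$, Jensen's inequality and (5.3) therefore give
$$\Big\|\max_{m\le n}\Big\|\sum_{j\le m}W_j^{B_j}\Big\|\Big\|_{L_q}\le C\sqrt n\,\big(\psi(v)+\sqrt{vq}\big).\tag{5.4}$$

Define the truncated Lyapunov ratio
$$\lambda_n=\lambda_n(P)=nP\big[(1\wedge F/\sqrt n)^3\big]+1/n .$$
Then $\lambda_n\le3\int_0^1h(u\sqrt n)\,du+1/n\to0$.

**THEOREM 5.1.** *For each $n$, $P$ and $t_1,\dots,t_n\in[\sqrt n,\sqrt{2n}]$, one can define on $A^n\times[0,1]$ independent pairs $(Y_j,Y_j')$, distributed as $(W^A,W^{[F\le t_j]})$, with the following property. For every $\eta\in(0,1]$ there is an $n_\eta$, depending only on $\eta$, $\mathscr F$ and $\mathscr P$, such that*
$$\Pr\Big(\max_{m\le n}\Big\|\sum_{j\le m}(Z_j-Y_j')\Big\|>\eta\sqrt n\Big)\le11\,\eta^{-3}\lambda_n(P),\qquad n\ge n_\eta .\tag{5.5}$$

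**The construction.** Apply Theorem 5.1 to each block $I_k=[2^k,2^{k+1})$, $k\ge0$, with $n=2^k$ and truncation level $\sqrt j$ for $j\in I_k$. Use independent uniform variables, extracted from the last coordinate of $\Omega$, for different blocks. Then the $Y_j$ are independent copies of $G_P$, and the $Y_j'$ are independent and satisfy (2.1).

Let $\Delta_k$ be the cover of
$$2^{-k/2}\max_{m\in I_k}\Big\|\sum_{j=2^k}^m(Z_j-Y_j')\Big\|,$$
and define $\Delta_k'$ in the same way with $Y_j$ in place of $Z_j$. For $n\in I_k$,
$$\max_{m\le n}\frac{\|S_m-T_m'\|}{\sqrt n}\le\sum_{i\le k}2^{(i-k)/2}\Delta_i,\qquad \max_{m\le n}\frac{\|T_m-T_m'\|}{\sqrt n}\le\sum_{i\le k}2^{(i-k)/2}\Delta_i'.\tag{5.6}$$

Splitting according to whether $|\bar f|>2^{k/4}$ gives
$$P\big(\bar f^21_{[F>2^{k/2}]}\big)\le v_k:=w(2^{k/4})+h(0)2^{-k/2},$$
and $v_k\to0$. Since $Y_j-Y_j'$ has the law of $W^{[F>\sqrt j]}$, inequality (5.4) yields
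$$\|\Delta_k'\|_{L_q}\le C\big(\psi(v_k)+\sqrt{v_kq}\big),\qquad q\ge2.\tag{5.7}$$

**PROOF OF (E), AND OF (H) UNDER (U).** Uniform pregaussianity is Proposition 5.1(iii). Let $1\le r<2$, or let $r=2$ if (U) holds. By (5.6) and (5.7), it suffices to show that $\sup_P\|\Delta_k\|_{L_r}$ is finite for every $k$ and tends to zero.

Put $n=2^k$ and $\nu(f)=P(\bar f1_{[F\le\sqrt n]})$. By (5.1), $\sqrt n\|\nu\|\le2h(\sqrt n)$. Write
$$Z_j=\big(Z_j1_{[F(X_j)\le\sqrt n]}-\nu\big)+\big(Z_j1_{[F(X_j)>\sqrt n]}+\nu\big).$$
To the first terms apply Lemma 5.1 with $q=3$, using (5.2) and Proposition 5.1(ii). To the $Y_j'$ apply (5.4) with $v=\sigma^2$. This gives $\Delta_k\le\xi_k+\chi_k$, where $\sup_{k,P}\|\xi_k\|_{L_3}<\infty$ and
$$\chi_k=n^{-1/2}\sum_{j\in I_k}F(X_j)1_{[F(X_j)>\sqrt n]}+2h(\sqrt n).$$

For iid nonnegative $\zeta_j$ and $1\le r\le2$, concavity of $x^{r-1}$ gives $E(\sum_{j\le n}\zeta_j)^r\le nE\zeta_1^r+(nE\zeta_1)^r$. Hence
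$$E\chi_k^r\le C\big\{n^{1-r/2}P(F^r1_{[F>\sqrt n]})+h(\sqrt n)^r\big\}.$$
This is bounded and tends to zero, by (5.1) if $r<2$ and by (U) if $r=2$.

By (5.5), $\Delta_k\wedge\xi_k\to0$ uniformly in probability. It is bounded in $L_3$, so it also tends to zero in $L_2$. Since $\Delta_k\le(\Delta_k\wedge\xi_k)+\chi_k$, the claim follows. This completes the proof of Theorem 2.1. □

**PROOF OF (G) UNDER (U).** Summing two geometric series gives, for $x\ge0$,
$$\sum_{k\ge l}2^k(1\wedge x2^{-k/2})^3\le Cx^2(1\wedge x2^{-l/2}).$$
Therefore, by (U),
$$\sum_{k\ge l}\lambda_{2^k}(P)\le CP\big[F^2(1\wedge F2^{-l/2})\big]+2^{1-l}\to0\quad\text{as }l\to\infty.$$
With (5.5), this shows that $\Delta_k\to0$ uniformly almost surely. For $k\ge l\ge l_0$,
$$\sum_{i\le k}2^{(i-k)/2}\Delta_i\le2^{(l_0-l)/2}\sum_{i<l_0}\Delta_i+4\sup_{i\ge l_0}\Delta_i.\tag{5.8}$$
Each $\sup_PE\Delta_i$ is finite. Choose $l_0$ large and then $l$ large. Now (5.6) gives (2.2). Since (A) implies (B′) and (L), this completes the proof of Theorem 2.2. □

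**PROOF OF THEOREM 2.3.** For $k\ge3$, take $q=2\log k$ in (5.7). Markov's inequality gives
$$\Pr\Big(\Delta_k'>C\big(\psi(v_k)+\sqrt{v_k\log k}\big)\Big)\le k^{-2}.$$
Thus $\Delta_k'/\sqrt{\log(k+3)}\to0$ uniformly almost surely. If $w(t)LLt\to0$, then $v_k\log k\to0$, and $\Delta_k'\to0$ uniformly almost surely. Apply (5.8) to these two sequences, and use (5.6) and (2.2). Since $\log(k+3)$ is increasing and is comparable to $LLn$ for $n\in I_k$, we obtain (i) and (ii). □

## 6. Proofs for Section 5: Completion

**PROOF OF PROPOSITION 5.1.** For fixed $P$ the argument is classical; compare Pisier and Zinn (1978). Fix $\eta>0$ and $0<\alpha\le1/12$. By (1.2), there are $\delta$ and $n_1$ such that $\Pr(\|S_m\|_\delta>\eta\sqrt m)\le\alpha$ for all $m\ge n_1$ and all $P$.

For fixed signs, $S_n^\circ$ is the difference of two sums of the $Z_j$. When $n$ is large, both sums have at least $n_1$ terms with probability at least $1-\alpha$. Hence, for large $n$ and all $P$,
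$$\Pr(\|S_n^\circ\|_\delta>2\eta\sqrt n)\le3\alpha.\tag{a}$$
Lévy's inequality gives $\Pr(\max_{j\le n}\|Z_j\|_\delta>2\eta\sqrt n)\le6\alpha$. By (2.3), $n\Pr(\|Z_1\|_\delta>2\eta\sqrt n)\le12\alpha$.

Now $\|Z\|$ is at most $\|Z\|_\delta$ plus the maximum of $|\bar f|$ over a $\delta$-net. Therefore
$$nP(F>3\eta\sqrt n)\le12\alpha+N(\delta)\eta^{-2}w(\eta\sqrt n).$$
Take $\eta=1/3$, let $n\to\infty$, and then let $\alpha\downarrow0$. We obtain $\sup_PnP(F>\sqrt n)\to0$, which proves (i).

For any $\eta>0$ and large $n$, part (i) gives
$$E\max_{j\le n}F(X_j)\le\eta\sqrt n+\eta^{-1}h(\eta\sqrt n)\sqrt n\le2\eta\sqrt n.\tag{b}$$
The Hoffmann-Jørgensen inequality states that $E\|S_n^\circ\|_\delta\le C(x+E\max_j\|Z_j\|_\delta)$ whenever $\Pr(\|S_n^\circ\|_\delta>x)\le c$. With $\alpha$ small, (a) and (b) thus give $a(\delta,n_2)\le C\eta$ for some $\delta$ and $n_2$. Since $a$ is monotone in each argument, the first assertion of (ii) follows. For the second, use $E\|S_n^\circ\|\le E\|S_n^\circ\|_\delta+N(\delta)\sigma\sqrt n$ when $n\ge n_2$, and $E\|S_n^\circ\|\le nPF\le n(1+h(0))$ otherwise.

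For fixed $P$, the finite-dimensional laws of $S_m^\circ/\sqrt m$ converge to those of $G_P$. By Fatou's lemma and monotone convergence, the expected $\delta$-modulus of $G_P$ on a countable dense subset of $\mathscr F$ is at most $a(\delta,n)$, for every $n$. Extension by continuity gives a version in $C_P$ with $E\|G_P\|_{\delta/2}\le a(\delta,n)$. Finally, $E\|G_P\|\le E\|G_P\|_\delta+N(\delta)\sigma$. This proves (iii). □

**PROOF OF LEMMA 5.1.** We use conditional Rademacher averages, as in Boucheron, Bousquet, Lugosi and Massart (2005), after replacing the trace of $\mathscr G$ on the sample by a measurable convex set. By symmetrization and Lévy's inequality, it suffices to bound the $L_q$ norm of $\sup_g|\sum_{j\le n}\varepsilon_jg(X_j)|$.

For $y\in\mathbb Q^n$, let $H(x,y)$ be a measurable cover of $\sup_g|\sum_jy_jg(x_j)|$ on $A^n$. Choose it to depend only on those $x_j$ with $y_j\ne0$. For almost every $x$, the map $H(x,\cdot)$ is a seminorm on $\mathbb Q^n$, bounded by $b\sum_j|y_j|$. It extends to the support function of a compact convex symmetric set $K(x)\subset[-b,b]^n$, which contains every vector $(g(x_j))_{j\le n}$. Since its support function is measurable in $x$, maxima of continuous functions over $K(x)$ are measurable. Put
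$$\phi(x)=E_\varepsilon H(x,\varepsilon),\qquad s(x)=\max_{u\in K(x)}|u|^2=\sup_{y\in\mathbb Q^n,\,|y|\le1}H(x,y)^2,$$
where $|\cdot|$ is the Euclidean norm.

As $\varepsilon$ takes finitely many values, $H(x,\varepsilon)$ is the cover of the Rademacher supremum. In particular $E\phi=R$. Also $s$ is the cover of $\sup_g\sum_jg(x_j)^2$. Concentration for Rademacher processes [Ledoux and Talagrand (1991), Theorem 4.7] gives
$$\big(E_\varepsilon H(x,\varepsilon)^q\big)^{1/q}\le C\big(\phi(x)+\sqrt{q\,s(x)}\big).\tag{a}$$
Symmetrization, followed by the contraction principle on $K(x)$ [Ledoux and Talagrand (1991), Theorem 4.12], gives
$$Es\le nv+2E\max_{u\in K(X)}\Big|\sum_j\varepsilon_ju_j^2\Big|\le nv+8bR.\tag{b}$$

Define $\phi_j$ and $s_j$ like $\phi$ and $s$, with the $j$th coordinate of $\varepsilon$ or $y$ set to zero. They do not depend on $x_j$. Jensen's inequality and evaluation at a maximizing point of $K(x)$ show that, almost surely,
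$$0\le\phi-\phi_j\le b,\quad\sum_j(\phi-\phi_j)\le\phi,\qquad0\le s-s_j\le b^2,\quad\sum_j(s-s_j)\le s .$$
Thus $\phi/b$ and $s/b^2$ are self-bounding. Boucheron, Lugosi and Massart (2000) show that such a variable $\xi$ satisfies
$$\Pr(\xi\ge E\xi+t)\le\exp\{-t^2/(2E\xi+2t/3)\}.$$
Their proof uses the defining inequalities only under expectations, so almost sure validity suffices. Consequently $\|\phi\|_{L_q}\le C(R+bq)$ and $\|s\|_{L_q}\le C(Es+b^2q)$. Insert these bounds and (b) into (a), and use $\sqrt{bRq}\le R+bq$. □

For the last proof we need the coupling of Zaitsev (1987), in the form stated by Berthet and Mason [(2006), (1.1)]. Let $\xi_j$ be finitely many independent centered vectors in $\mathbb R^d$ with $|\xi_j|\le b$, and let $y>0$. Then $\sum\xi_j$ can be coupled with a centered Gaussian vector $\zeta$ of the same covariance so that
$$\Pr\Big(\Big|\sum\xi_j-\zeta\Big|>y\Big)\le Cd^2\exp\Big(-\frac{cy}{d^2b}\Big).\tag{6.1}$$

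**PROOF OF THEOREM 5.1.** For the finitely many $n$ with $\sup_P\lambda_n>1/e$, use any coupling. For the others we proceed in five steps.

*Step 1: parameters.* Put
$$\lambda=\lambda_n(P),\qquad\tau=\lambda^{1/6},\qquad d=\lfloor\lambda^{-1/36}\rfloor,\qquad q=2\log(1/\lambda),$$
$$\delta=1/d+\inf\{u>0:N(u)\le d\}.$$
Then $d\to\infty$, $d\le n$, $\tau\le d^{-6}$ and $2\le q\le2\log n$. There is a $\delta$-net $\mathscr N\subset\mathscr F$ with at most $d$ points.

By (1.1), for each $\alpha>0$ we have $N(\alpha/\sqrt{\log d})\le d$ once $d$ is large. Hence $\delta^2\log d\to0$. Since $q\le72\log(d+1)$,
$$\delta\sqrt q\to0,\qquad\tau q\to0,\qquad q/d\to0,\qquad d^{2/q}\le2.\tag{a}$$

*Step 2: truncation.* Let $B=[F\le\tau\sqrt n]$ and $\mu(f)=P(\bar f1_B)=-P(\bar f1_{B^c})$. Note that $\mu\in C_P$. By Markov's inequality and (5.1),
$$nP(B^c)\le\tau^{-3}\lambda=\lambda^{1/2},\qquad\sqrt n\|\mu\|\le\lambda^{1/2}+2h(\sqrt n)\to0.\tag{b}$$
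Set
$$V_j=Z_j1_B(X_j)-\mu,\qquad U_j=W_j^B-\mu W_j(1),\qquad B_j=[\tau\sqrt n<F\le t_j].$$
The processes $V_j$ and $U_j$ are centered and have the same covariance, and $\|V_j\|\le2\tau\sqrt n$. With $Y_j=W_j^A$ and $Y_j'=W_j^{[F\le t_j]}$,
$$Z_j-Y_j'=Z_j1_{B^c}(X_j)+(V_j-U_j)+\big(\mu-\mu W_j(1)-W_j^{B_j}\big).\tag{c}$$

*Step 3: coupling.* Divide $\{1,\dots,n\}$ into $d$ intervals $J_i$, each of length at most $2n/d$. On each interval apply (6.1) to the vectors $V_j|_{\mathscr N}$, with $b=2\tau\sqrt{nd}$ and $y=\sqrt n/d^2$. This specifies a joint law for $\sum_{J_i}V_j|_{\mathscr N}$ and $\sum_{J_i}U_j|_{\mathscr N}$.

The family $(Y_j,Y_j',W_j^B,W_j(1))_{j\in J_i}$ takes values in a Polish space and determines the second sum. By regular conditional distributions, we can realize this family as a measurable function of the first sum and of a uniform variable reserved for $J_i$, so that the two sums have the specified joint law. This is the gluing argument of Berkes and Philipp (1979). Different intervals are independent, so the Gaussian variables have the required joint distribution.

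Since $\tau\le d^{-6}$, we have
$$\sum_{i\le d}\max_{f\in\mathscr N}\Big|\sum_{j\in J_i}(V_j-U_j)(f)\Big|\le\sqrt n/d\tag{d}$$
outside an event of probability at most $Cd^3\exp(-cd^{3/2})$. This probability is at most $\lambda$ for large $n$.

*Step 4: terms that are $o(\sqrt n)$ in $L_q$.* Apply Lemma 5.1 to the increments of $V_j$ over pairs at distance at most $\delta$. They have variance at most $\delta^2$ and are bounded by $4\tau\sqrt n$. Using (5.2), we get
$$\Big\|\max_{m\le n}\Big\|\sum_{j\le m}V_j\Big\|_\delta\Big\|_{L_q}\le C\sqrt n\,\big(a(\delta,n)+\|\mu\|+\delta\sqrt q+\tau q\big).\tag{e}$$
By (5.3),
$$\Big\|\max_{m\le n}\Big\|\sum_{j\le m}U_j\Big\|_\delta\Big\|_{L_q}\le C\sqrt n\,\big(\gamma(\delta)+\|\mu\|+\delta\sqrt q\big).\tag{f}$$

Next apply Lemma 5.1 and (5.3) to one function $f\in\mathscr N$ on one interval $J_i$. Taking the maximum over at most $d^2$ pairs $(f,i)$ multiplies the $L_q$ bound by at most $d^{2/q}\le2$. Hence
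$$\Big\|\max_{f\in\mathscr N}\max_{i\le d}\max_{m\in J_i}\Big|\sum_{j\in J_i,\,j\le m}(V_j-U_j)(f)\Big|\Big\|_{L_q}\le C\sqrt n\,\big(\sigma\sqrt{q/d}+\tau q\big).\tag{g}$$

Every $B_j$ lies in $[\tau\sqrt n<F\le\sqrt{2n}]$. By (b), the integral of $\bar f^2$ over this set is at most $2\lambda^{1/2}$. So (5.4) bounds the $L_q$ norm of the maximal partial sum of the last term in (c) by
$$n\|\mu\|+C\|\mu\|\sqrt{nq}+C\sqrt n\,\big(\psi(2\lambda^{1/2})+\lambda^{1/4}\sqrt q\big).\tag{h}$$

By (a), (b) and Proposition 5.1, the bounds (e)–(h) are all $o(\sqrt n)$. Let $\xi$ be the sum of the four variables that they estimate. Markov's inequality gives
$$\Pr(\xi>e\|\xi\|_{L_q})\le e^{-q}=\lambda^2 .$$
Now use $\|z\|\le\|z\|_\delta+\max_{\mathscr N}|z(f)|$ together with (d). For $n\ge n_\eta$, outside an event of probability at most $\lambda+\lambda^2$, all partial sums of the last two terms in (c), taken together, have norm at most $\eta\sqrt n/2$.

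*Step 5: large observations.* By (b), the probability that two or more of $X_1,\dots,X_n$ fall in $B^c$ is at most $(nP(B^c))^2/2\le\lambda/2$. The probability that some $F(X_j)$ exceeds $\eta\sqrt n/2$ is at most $8\eta^{-3}\lambda$. Outside these two events, all partial sums of the first term in (c) have norm at most $\eta\sqrt n/2$.

The exceptional probabilities add up to at most $\lambda+\lambda^2+\lambda/2+8\eta^{-3}\lambda\le11\eta^{-3}\lambda$. This proves (5.5). □

## References

BERKES, I. and PHILIPP, W. (1979). Approximation theorems for independent and weakly dependent random vectors. *Ann. Probab.* **7** 29–54.

BERTHET, P. and MASON, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes Monogr. Ser.* **51** 155–172.

BOUCHERON, S., BOUSQUET, O., LUGOSI, G. and MASSART, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33** 514–560.

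BOUCHERON, S., LUGOSI, G. and MASSART, P. (2000). A sharp concentration inequality with applications. *Random Structures Algorithms* **16** 277–292.

CATTANEO, M. D., MASINI, R. P. and UNDERWOOD, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

CHUNG, K. L. (1951). The strong law of large numbers. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 341–352.

DIERICKX, G. and EINMAHL, U. (2018). A general Darling–Erdős theorem in Euclidean space. *J. Theoret. Probab.* **31** 1142–1165.

DUDLEY, R. M. (1987). Universal Donsker classes and metric entropy. *Ann. Probab.* **15** 1306–1326.

DUDLEY, R. M. and PHILIPP, W. (1983). Invariance principles for sums of Banach space valued random elements and empirical processes. *Z. Wahrsch. Verw. Gebiete* **62** 509–552.

EINMAHL, U. (2009). A new strong invariance principle for sums of independent random vectors. *J. Math. Sci.* **163** 311–327.

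GINÉ, E. and ZINN, J. (1984). Some limit theorems for empirical processes. *Ann. Probab.* **12** 929–989.

GINÉ, E. and ZINN, J. (1991). Gaussian characterization of uniform Donsker classes of functions. *Ann. Probab.* **19** 758–782.

GÖTZE, F. and ZAITSEV, A. YU. (2011). Estimates for the rate of strong approximation in Hilbert space. *Sib. Math. J.* **52**, no. 4. arXiv:1203.5695.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

MAJOR, P. (1976). Approximation of partial sums of i.i.d. r.v.'s when the summands have only two moments. *Z. Wahrsch. Verw. Gebiete* **35** 221–229.

MAJOR, P. (1979). An improvement of Strassen's invariance principle. *Ann. Probab.* **7** 55–61.

PISIER, G. and ZINN, J. (1978). On the limit theorems for random variables with values in the spaces $L_p$ $(2\le p<\infty)$. *Z. Wahrsch. Verw. Gebiete* **41** 289–304.

SHEEHY, A. and WELLNER, J. A. (1992). Uniform Donsker classes of functions. *Ann. Probab.* **20** 1983–2030.

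SHORACK, G. R. and WELLNER, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.

STRASSEN, V. (1964). An invariance principle for the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete* **3** 211–226.

TALAGRAND, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22** 28–76.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

WAUDBY-SMITH, I., LARSSON, M. and RAMDAS, A. (2025). Nonasymptotic and distribution-uniform Komlós–Major–Tusnády approximation. arXiv:2502.06188.

ZAITSEV, A. YU. (1987). Estimates of the Lévy–Prokhorov distance in the multivariate central limit theorem for random variables with finite exponential moments. *Theory Probab. Appl.* **31** 203–220.
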